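\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Posterior Variances of Variational Automatic Relevance Determination in Transmission Tomography:\\ A Hyperbolic Metric and a Noise Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the image of posterior variances produced by variational automatic relevance determination (VARD), the tomographic reconstruction method of Kaganovsky et al. The analysis is carried out for high photon flux on a periodic grid. It covers both pixel-difference priors used with VARD, and \emph{every} stationary point of the nonconvex objective. For noise-free data the variance image is a classical geometric object. After a fixed linear stretch of the plane, the variance in a flat region is twice the conformal factor of the complete metric whose curvature is minus the Fisher information of a pixel. Up to the discretization error of the scanner, the relative error decays as a power of the distance to the nearest edge, uniformly in the grid size. For constant information, the posterior standard deviation is thus proportional to the \emph{hyperbolic (Poincar\'e) density} of the region. For Poisson data this metric is only a lower bound. With high probability, a fixed fraction of the pixels keep a variance of the order of the noise, and the squared error grows at least in proportion to the number of pixels, however few edges the object has.
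\end{abstract}

\section{Introduction}\label{sec:intro}

In transmission tomography, a map of attenuation coefficients is recovered from counts of the photons that cross an object. Many objects consist of a few homogeneous materials, so most differences between neighboring pixels vanish. A reconstruction method that exploits this fact must decide how strongly to smooth at each location.

Kaganovsky et al.\ \cite{K} proposed to let the data make this decision. Their method, variational automatic relevance determination (VARD), gives every pixel difference its own prior variance and fits a Gaussian posterior with independent pixels. It returns two images, one of means and one of variances. The variances replace the tuning parameter of a reweighted $\ell_2$ algorithm, so they determine how much smoothing takes place. In the experiments of \cite{K} they are large along edges and small elsewhere, and they are suggested there as a tool for assessing confidence and detecting boundaries.

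In this paper we ask what the variance image is. Inside a flat region, are the variances driven to zero, as one would expect of automatic relevance determination (ARD)? If they are not, what function of the object do they compute? We show that they are not driven to zero, and that for noise-free data at high flux they compute the hyperbolic metric of the region. Poisson noise raises them, on average, to a level that does not decrease as the regions grow.

\subsection{Model}\label{sec:model}
The $p=N^2$ pixels are indexed by $\{0,\dots,N-1\}^2$, with addition modulo $N\ge3$. The true image is $x^*\in\R_+^p$. The system matrix $\Phi\in\R_+^{n\times p}$ has rows $\phi_i^T$ and is assumed to have full column rank. The mean of the $i$th count is
\begin{equation}
\eta\bar y_i,\qquad \bar y_i=b_i\exp(-\phi_i^Tx^*),
\end{equation}
where $b_i>0$ is fixed and $\eta$ is the photon flux. By \emph{Poisson data} we mean independent Poisson counts $y_i$ with these means, and by \emph{noise-free data} we mean $y=\eta\bar y$. The Fisher information per unit flux and its diagonal are
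\begin{equation}
H=\Phi^T\mathrm{Diag}(\bar y)\Phi,\qquad \bar h_j=H_{jj}>0.
\end{equation}

Both difference priors used in the experiments of \cite{K} act on the \emph{stencils} $\{k,k+e_1,k+e_2\}$. The complete (C) and over-complete (O) versions are
\begin{equation}\label{psi}
\begin{aligned}
\text{C:}\quad&(\Psi m)_k=\sqrt{2/3}\,\big(m_k-\tfrac12m_{k+e_1}-\tfrac12m_{k+e_2}\big)\in\R, &&\alpha=1/6,\\
\text{O:}\quad&(\Psi m)_k=\tfrac12\big(m_k-m_{k+e_1},\;m_k-m_{k+e_2}\big)\in\R^2, &&\alpha=1/4.
\end{aligned}
\end{equation}
If the pixels are independent with variances $v$, the total variance of the $k$th difference is
\begin{equation}
(Av)_k=(1-2\alpha)v_k+\alpha v_{k+e_1}+\alpha v_{k+e_2}.
\end{equation}
With the hyperparameters $\gamma$ eliminated as in \cite[Secs.~5.1 and~6]{K}, VARD minimizes $\F=\F_1+\F_2$ over means $m\ge0$ and variances $v>0$, where
\begin{align}
&\F_1=\sum_i\big(y_i\phi_i^Tm+\mu_i\big),&&\mu_i=\eta b_ie^{-\phi_i^Tm+s_i},\quad s_i=\tfrac12\sum_j\phi_{ij}^2v_j,\\
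&\F_2=\tfrac12\sum_k\log\gamma_k-\tfrac12\sum_j\log v_j,&&\gamma_k=|(\Psi m)_k|^2+(Av)_k.
\end{align}
The scalar prefactors in \eqref{psi} only shift $\F$ by a constant. They are chosen to make $A$ doubly stochastic. A \emph{stationary point} is a pair $m\ge0$, $v>0$ that satisfies the Karush--Kuhn--Tucker (KKT) conditions. The set of \emph{edges} is
\[
E=\{k:(\Psi x^*)_k\ne0\},
\]
and we assume throughout that $E\ne\emptyset$. Reciprocals, logarithms and inequalities of vectors are understood elementwise.

\subsection{Background}

\subsubsection{ARD with One Hyperparameter per Unknown}
In classical ARD \cite{Tipping}, hyperparameters can vanish exactly, and the condition for this is explicit \cite{FT,WN}. Factorized variational posteriors have been analyzed when the image gradient itself is treated as the unknown \cite{WZ}. Recently, Xiao and Slock \cite{XS} characterized regular branches of stationary points of classical ARD for large i.i.d.\ Gaussian sensing matrices. In these settings each hyperparameter belongs to one unknown, so the prior does not couple the variances of neighbors.

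\subsubsection{ARD with Pixel-Difference Priors}
Hierarchical priors on pixel differences are widely used \cite{BMK,GGS}. For VARD, the analysis in \cite{K} concerns descent and the limit points of the iteration, and the promotion of sparsity is explained qualitatively. Lu et al.\ \cite{Lu} developed a variant with Laplace priors and observed isolated noisy pixels in VARD reconstructions. Katsevich \cite{Kats} proved continuum and small-noise limits for posteriors with finite-difference priors, in one dimension and with a prescribed regularization weight. We know of no earlier result that identifies the spatial profile of \emph{learned} variances. The difficulty is that the posterior factorizes over pixels while the prior factorizes over differences, which couples all the variances nonlinearly.

\subsubsection{Liouville's Equation}
For a bounded open set $\Omega\subset\R^2$ and a function $\kappa>0$, consider the problem
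\begin{equation}\label{liouville}
\Delta u=\kappa e^u\ \text{ in }\Omega,\qquad u(z)\to+\infty\ \text{ as }z\to\partial\Omega .
\end{equation}
The equation states that the metric $\frac12e^u|dz|^2$ has Gaussian curvature $-\kappa$. The problem goes back to Bieberbach \cite{Bieb}; see also \cite{Keller,Oss,LM}. For constant $\kappa$ and the domains considered here, $e^u=2\rho_\Omega^2/\kappa$, where $\rho_\Omega$ is the hyperbolic density. If $f$ maps $\Omega$ conformally onto the unit disc, then $\rho_\Omega=2|f'|/(1-|f|^2)$.

\subsection{Contributions}
Our results are the following.
\begin{enumerate}
\item For arbitrary data, VARD obeys a discrepancy principle, and it cannot prune one difference without pruning all of them (Propositions~\ref{prop:kkt} and~\ref{prop:prune}).
\item For noise-free data, all stationary points have the same rescaled variance image $\bar v$ as $\eta\to\infty$. For Poisson data, $\bar v$ is a pointwise lower bound (Theorem~\ref{thm:flux}).
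\item Our main result is that $\log\bar v$ approximates the solution of \eqref{liouville} in each flat region, with an error bound that is uniform in $N$ (Theorem~\ref{thm:main}).
\item For Poisson data, the variances and the reconstruction error of every stationary point have a floor of the order of the noise (Theorem~\ref{thm:floor}).
\end{enumerate}

\subsection{Outline of the Paper}
Sec.~\ref{sec:opt} contains the results that hold for all data. In Sec.~\ref{sec:flux} we reduce VARD at high flux to a lattice equation, whose solution is identified in Sec.~\ref{sec:hyp}. Sec.~\ref{sec:noise} treats Poisson noise. Related work, limitations and conclusions follow in Secs.~\ref{sec:conn}--\ref{sec:conc}. The appendices contain two technical proofs and a verification of the assumptions for a parallel-beam scanner.

\section{Optimality Conditions and Their Consequences}\label{sec:opt}
In this section $y\ge0$ is arbitrary. We define
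\begin{equation}
h_j=\sum_i\phi_{ij}^2\mu_i,\qquad \zeta_k=\frac{(\Psi m)_k}{\gamma_k},\qquad q_k=\frac{|(\Psi m)_k|^2}{\gamma_k}\in[0,1).
\end{equation}

\subsection{Necessary Optimality Conditions}
\begin{proposition}\label{prop:kkt}
The KKT conditions are
\begin{align}
&1/v=h+A^T(1/\gamma),\label{kktv}\\
&\Phi^T(y-\mu)+\Psi^T\zeta\ge0,\quad\text{with equality wherever }m_j>0.\label{kktm}
\end{align}
At every stationary point,

(a) $h_jv_j<1$ for all $j$, and $\sum_jh_jv_j=\sum_kq_k$;

(b) $\|\zeta\|^2\le\sum_jh_j$.
\end{proposition}
\begin{proof}
The conditions follow by differentiating $\F$.

(a) Multiply the $j$th equation in \eqref{kktv} by $v_j$. This gives the first claim. Summing over $j$ and using $(Av)_k/\gamma_k=1-q_k$ gives the second.

(b) By $\gamma_k\ge(Av)_k$ and Jensen's inequality,
\[
|\zeta_k|^2=\frac{\gamma_k-(Av)_k}{\gamma_k^2}\le\frac1{(Av)_k}-\frac1{\gamma_k}\le\big(A(1/v)\big)_k-\frac1{\gamma_k}.
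\]
Since $A$ is doubly stochastic, the right-hand sides sum to $\sum_j1/v_j-\sum_k1/\gamma_k$. By \eqref{kktv} this equals $\sum_jh_j$.
\end{proof}

\noindent Remark: for Poisson data, $\E\|\Phi^T(y-\eta\bar y)\|^2=\eta\sum_j\bar h_j$. Part (b) and \eqref{kktm} therefore bound the backprojected residual on $\{m_j>0\}$ by $\|\Psi\|$ times the fitted noise level. This is a discrepancy principle in the sense of Morozov \cite{Morozov}, although none was built into the method.

\subsection{Absence of Pruning}
Let $J_k(v)=\log(Av)_k-(A\log v)_k$, which is nonnegative by concavity. If $v_{\max}$ and $v_{\min}$ are the extreme values of $v$ on the $k$th stencil, then
\begin{equation}\label{gap}
J_k(v)\ge\log\alpha+\alpha\log(v_{\max}/v_{\min}),
\end{equation}
because each of the three weights is at least $\alpha$.

\begin{proposition}\label{prop:prune}
We have $\F_2\ge0$. On every sublevel set of $\F$, the ratio of any two of the $2p$ numbers $v_j,\gamma_k$ is bounded.
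\end{proposition}
\begin{proof}
Double stochasticity gives $2\F_2=\sum_k\log\big(\gamma_k/(Av)_k\big)+\sum_kJ_k(v)$. All these terms are nonnegative, and so is $\F_1$. Each term is therefore bounded on a sublevel set. By \eqref{gap}, variances within a stencil are comparable, and overlapping stencils link all pixels. Finally, $\gamma_k$ is comparable to $(Av)_k$.
\end{proof}

\noindent Remark: a descent method can thus send one $\gamma_k$ to zero only by sending all of them to zero. The image then becomes constant.

\section{Convergence Analysis for High Photon Flux}\label{sec:flux}

\subsection{Definitions}
\begin{definition}
For a positive vector $w$, let
\[
(T_Ew)_j=\sum_{k\notin E}\frac{A_{kj}}{(A(1/w))_k},
\]
and let $T$ be the same map with the sum taken over all $k$. For a set $D$ of pixels, $\partial D$ is the set of pixels outside $D$ that share a non-edge stencil with a pixel of $D$.
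\end{definition}

Both maps preserve order and are homogeneous of degree one, and $T_E\le T$. The next argument is standard for such maps; compare \cite{Yates}.

\begin{lemma}[Comparison]\label{lem:comp}
Let $w,w'$ and $g$ be positive. Suppose that $w-T_Ew\le g\le w'-T_Ew'$ on $D$ and $w\le w'$ on $\partial D$. Then $w\le w'$ on $D$.
\end{lemma}
\begin{proof}
Otherwise $t=\max_Dw/w'>1$ is attained at some $j$. Then $(T_Ew)_j\le t(T_Ew')_j$, so $g_j\ge(w-T_Ew)_j\ge t(w'-T_Ew')_j\ge tg_j$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:vbar}
For any vector $\bar h>0$, the equation
\begin{equation}\label{lattice}
\bar w-T_E\bar w=\bar h
\end{equation}
has exactly one positive solution. Its reciprocal $\bar v=1/\bar w$ satisfies $\sum_j\bar h_j\bar v_j=|E|$.
\end{lemma}
\begin{proof}
Uniqueness follows from Lemma~\ref{lem:comp}. Put $n_j=\sum_{k\in E}A_{kj}$. Then \eqref{lattice} is the stationarity condition of
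\[
\sum_j\big(\bar h_jv_j-n_j\log v_j\big)+\sum_{k\notin E}J_k(v).
\]
Every term is bounded below. On a sublevel set, $v$ is therefore bounded above, and $v_j$ is bounded away from zero when $n_j>0$. Since $E\ne\emptyset$, every other pixel is linked to such a pixel through non-edge stencils. By \eqref{gap} the sublevel set is compact in $(0,\infty)^p$, so a minimizer exists. For the identity, multiply \eqref{lattice} by $\bar v$ and sum.
\end{proof}

\subsection{Limit of the Stationary Points}
\begin{theorem}\label{thm:flux}
Fix $N,\Phi,b$ and $x^*$. Let $\eta\to\infty$, with data $y=\eta\bar y+\nu$ such that $\|\nu\|=o(\eta)$.

(a) For large $\eta$, $\F$ has a global minimizer with $v>0$.

(b) For any choice of stationary points, $m\to x^*$, $h/\eta\to\bar h$ and $\liminf\eta v_j\ge\bar v_j$ for all $j$.

(c) If $\|\nu\|=o(\sqrt\eta)$, then also $\eta v\to\bar v$, and $\eta\gamma_k\to(A\bar v)_k$ for $k\notin E$.
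\end{theorem}
\begin{proof}
In this proof, constants may depend on everything that is held fixed.

(a) For large $\eta$ all $y_i$ are positive, so $\F_1$ is coercive and minimizing sequences are bounded. Suppose that some $v_j\to0$ along a convergent minimizing sequence. By Proposition~\ref{prop:prune}, the limit is $(m^0,0)$ with $\Psi m^0=0$, and $\inf\F\ge\F_1(m^0,0)$. Since $\Psi x^*\ne0$ and $\Phi$ is injective, the norm of $t=\Phi(m^0-x^*)$ has a positive lower bound independent of $\eta$. By convexity,
\[
\F_1(m^0,0)-\F_1(x^*,0)=\eta\sum_i\bar y_i(t_i+e^{-t_i}-1)+\nu^Tt\ge(c\eta-\|\nu\|)\|t\|\ge c'\eta .
\]
This contradicts $\F(x^*,\eta^{-1}\mathbf 1)=\F_1(x^*,0)+O(\log\eta)$.

(b) Put $t=\Phi(m-x^*)$ and $r=t-s$, so that $\mu_i=\eta\bar y_ie^{-r_i}$. From \eqref{kktm} and $x^*\ge0$,
\begin{equation}\label{vi}
(y-\mu)^Tt+\zeta^T\Psi(m-x^*)\le0 .
\end{equation}
Proposition~\ref{prop:kkt}(a) gives $\zeta^T\Psi m=\sum_jh_jv_j=2\mu^Ts$. Together with Proposition~\ref{prop:kkt}(b), this turns \eqref{vi} into
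\begin{equation}\label{apriori}
(y-\mu)^Tr+(y+\mu)^Ts\le\zeta^T\Psi x^*\le C\Big(\eta\sum_ie^{-r_i}\Big)^{1/2}.
\end{equation}
Let $S=\sum_i\bar y_ir_i(1-e^{-r_i})$, a sum of nonnegative terms. Then $(y-\mu)^Tr=\eta S+\nu^Tr$ and $\sum_i(|r_i|+e^{-r_i})\le C(1+S)$. Since $(y+\mu)^Ts\ge0$, \eqref{apriori} yields $S\le o(1)(1+S)$. Hence $S\to0$ and $r\to0$, so $\mu/\eta\to\bar y$ and $h/\eta\to\bar h$. From $v<1/h$ we get $s=O(1/\eta)$. Therefore $t\to0$ and $m\to x^*$.

For $k\in E$, $\gamma_k$ now has a positive limit. With $w=1/(\eta v)$, condition \eqref{kktv} becomes
\begin{equation}\label{perturbed}
(w-T_Ew)_j=\bar h_j+o(1)-\sum_{k\notin E}\frac{A_{kj}\,q_k}{(A(1/w))_k}.
\end{equation}
The last sum is nonnegative, so Lemma~\ref{lem:comp} gives $w\le(1+o(1))\bar w$.

(c) The terms of $\zeta^T\Psi(m-x^*)$ with $k\in E$ tend to zero, and the others equal $q_k$. Also $(y-\mu)^Ts=o(1)$, and $S\ge c\|r\|^2$ for small $r$. Thus \eqref{vi} gives
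\[
\sum_{k\notin E}q_k\le\|\nu\|\|r\|-c\eta\|r\|^2+o(1)\le\frac{\|\nu\|^2}{4c\eta}+o(1)\to0 .
\]
Since $w$ is bounded, the last sum in \eqref{perturbed} tends to zero. Lemma~\ref{lem:comp} now gives $w\to\bar w$. Finally, $\gamma_k=(Av)_k/(1-q_k)$.
\end{proof}

\noindent Remark: part (c) covers noise-free data and, in probability, the average of a growing number of scans. Parts (a) and (b) hold in probability for Poisson data.

\section{The Variance Image as a Hyperbolic Metric}\label{sec:hyp}

\subsection{Definitions and Main Result}
Let $X$ be the random vector that equals $0,e_1,e_2$ with probabilities $1-2\alpha,\alpha,\alpha$. Its covariance is
\begin{equation}
\Sigma=\frac1{36}\begin{pmatrix}5&-1\\-1&5\end{pmatrix}\ \text{ for C},\qquad
\Sigma=\frac1{16}\begin{pmatrix}3&-1\\-1&3\end{pmatrix}\ \text{ for O}.
\end{equation}
\emph{In this section the plane is stretched by $\Sigma^{-1/2}$.} We place pixel $j$ at the point $\Sigma^{-1/2}j$ and keep the symbols $j$ and $X$ for the stretched vectors. Then $X$ has identity covariance, and two pixels of a stencil are at distance at most $\sqrt{12}<4$. We write $B(z,r)$ for an open disc and $d(z)=\dist(z,\partial\Omega)$.

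\begin{definition}\label{def:flat}
An open set $\Omega\subset\Sigma^{-1/2}[1,N-2]^2$ is a \emph{flat region}, with constants $K\ge1$ and $\varepsilon\ge0$, if the following hold.
\begin{itemize}
\item[(H1)] A stencil that contains a pixel of $\Omega$ is an edge if and only if it also contains a pixel outside $\Omega$.
\item[(H2)] For all $z\in\partial\Omega$ and $r>0$, the disc $B(z,Kr)$ contains a disc of radius $r$ that misses $\Omega$.
\item[(H3)] There is a function $\kappa:\Omega\to[1,K]$ with $|\kappa(z)-\kappa(z')|\le K(|z-z'|/N)^{1/2}$ such that $|\log(\bar h_j/\kappa(j))|\le\varepsilon$ for all pixels $j\in\Omega$.
\end{itemize}
\end{definition}

\noindent Remark 1: (H1) holds if $x^*$ takes one value in $\Omega$ and another on the adjacent pixels. For prior O it is enough that the adjacent values all differ from the value inside. (H2) holds for every magnification of a fixed bounded Lipschitz domain, with $K$ independent of $N$. Corners and holes are allowed.

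\noindent Remark 2: the bound $\kappa\ge1$ only fixes the unit of $\eta$. For $\Phi=I$ and constant $b$, (H3) holds with constant $\kappa$ and $\varepsilon=0$. For a finely sampled parallel-beam scanner it holds with $\varepsilon=O(N^{-1/2})$; see Appendix~\ref{app:scanner}.

\begin{theorem}[Hyperbolic Metric Theorem]\label{thm:main}
Let $\Omega$ be a flat region. Then \eqref{liouville} has exactly one solution $u\in C^2(\Omega)$. There are constants $C,\beta>0$, depending only on $K$, such that
\begin{equation}\label{main}
|\log\bar v_j-u(j)|\le\varepsilon+C\,d(j)^{-\beta}
\end{equation}
for every pixel $j\in\Omega$ with $d(j)\ge1$.
\end{theorem}

By Theorem~\ref{thm:flux}(c), \eqref{main} describes $\lim\eta v_j$ at every stationary point for noise-free data.

In the rest of this section, and in Appendix~\ref{app:pde}, constants depend only on $K$. \emph{We may assume that $\varepsilon=0$.} Indeed, by (H1) the set $D$ of all pixels in $\Omega$ has $\partial D=\emptyset$. By Lemma~\ref{lem:comp} and homogeneity, replacing $\bar h_j$ by $\kappa(j)$ on $D$ changes $\log\bar v$ on $D$ by at most $\varepsilon$. Note also that $T_E=T$ at the pixels of $\Omega$ with $d(j)>4$.

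\subsection{The Lattice Equation as a Difference Scheme}
Let $X'$ be an independent copy of $X$. For $w=e^{-\varphi}$ we have
\begin{equation}\label{D}
(w-Tw)_j=w_j\,\D\varphi(j),\qquad
\D\varphi(j)=1-\E_X\bigg[\frac1{\E_{X'}\,e^{\varphi(j-X+X')-\varphi(j)}}\bigg].
\end{equation}
Away from the edges, \eqref{lattice} therefore reads $\D\varphi=\kappa e^\varphi$ for $\varphi=\log\bar v$.

We call a function $\varphi$ \emph{regular at scale $\ell\ge1$} at the pixel $j$, with constant $L$, if on $B(j,4)$
\[
|\nabla\varphi|\le L\ell^{-1},\qquad\|\nabla^2\varphi\|\le L\ell^{-2},\qquad\|\nabla^2\varphi-\nabla^2\varphi(j)\|\le L\ell^{-5/2}.
\]

\begin{lemma}[Consistency]\label{lem:cons}
For such a function, $|\D\varphi(j)-\Delta\varphi(j)|\le C(L)\,\ell^{-5/2}$.
\end{lemma}
\begin{proof}
Let $G(a,M)$ be the value at $j$ of $\D$ applied to the quadratic polynomial with gradient $a$ and Hessian $M$ at $j$. The function $G$ is smooth. Taylor's formula gives $\D\varphi(j)=G(\nabla\varphi(j),\nabla^2\varphi(j))+O(\ell^{-5/2})$. For every $a$,
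\[
G(a,0)=1-\E e^{a\cdot X}/\E e^{a\cdot X'}=0 .
\]
The derivative of $G$ at $(0,0)$ in the direction $(0,M)$ is $\frac12\E[(X'-X)^TM(X'-X)]=\tr M$. Hence, on bounded sets, $G(a,M)=\tr M+O(|a|\|M\|+\|M\|^2)$. The last term is $O(\ell^{-3})$.
\end{proof}

\subsection{Barriers}
No boundary values are prescribed in \eqref{lattice}, so the blow-up condition in \eqref{liouville} has to be derived. We use two explicit barriers, in the manner of Keller \cite{Keller} and Osserman \cite{Oss}.

For a disc $B(z_0,R)\subset\Omega$, the interior barrier is built from
\begin{equation}\label{inner}
g(z)=(R^2-|z-z_0|^2)/R,\qquad\text{which satisfies}\quad\Delta\log(8/g^2)=8/g^2 .
\end{equation}
In the disc, $g$ lies between the distance to the circle and twice that distance.

For the exterior barrier, let $z_1\in\Omega$ and $r\ge d(z_1)$. By (H2), there is a disc $B(z_0,r)$ that misses $\Omega$ and has $|z_1-z_0|\le(K+1)r$. With $\ell=|z-z_0|$, set
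\begin{equation}\label{outer}
U(z)=\log\frac{r}{8eK\ell^3}+\sqrt{r/\ell}.
\end{equation}
The function $U$ is bounded on $\Omega$. Since $\ell\ge r$ there,
\begin{equation}\label{outerprop}
\Delta U=\tfrac14r^{1/2}\ell^{-5/2},\qquad\kappa e^U\le\tfrac18r^{1/2}\ell^{-5/2},\qquad U(z_1)\ge-2\log r-C.
\end{equation}

\begin{lemma}\label{lem:pde}
Problem \eqref{liouville} has exactly one solution $u\in C^2(\Omega)$. For every $z\in\Omega$, the function $z'\mapsto u(z+d(z)z')+2\log d(z)$ has $C^{2,1/2}$ norm at most $C$ on $B(0,1/4)$. In particular, $|u+2\log d|\le C$ and $|\nabla u|\le C/d$.
\end{lemma}
\begin{proof}
The argument is classical and is given in Appendix~\ref{app:pde}.
\end{proof}

\begin{lemma}\label{lem:two}
For all pixels $j\in\Omega$ with $d(j)\ge1$, we have $|\log\bar v_j+2\log d(j)|\le C$.
\end{lemma}
\begin{proof}
Fix such a pixel $j_0$. We first show that $\bar w_{j_0}\ge c\,d(j_0)^2$. Since $\bar w\ge\kappa\ge1$ in $\Omega$, we may assume that $R=d(j_0)>8$. Take $g$ from \eqref{inner} with $z_0=j_0$. Put $\ell_j=R-|j-j_0|$ and $D=\{j:\ell_j>8\}$, and let $w=cg^2$.

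At $j\in D$, the function $-\log w$ is regular at scale $\ell_j$ with an absolute constant. By \eqref{D} and Lemma~\ref{lem:cons},
\[
(w-Tw)_j\le4c\ell_j^2\cdot C\ell_j^{-2}=4cC .
\]
On $\partial D$ we have $0<g\le16$. For small $c$ it follows that $w-T_Ew\le\kappa$ on $D$ and $w\le1\le\bar w$ on $\partial D$. Lemma~\ref{lem:comp} gives $\bar w_{j_0}\ge cR^2$.

For the opposite bound, take $U$ from \eqref{outer} with $z_1=j_0$ and $r=\max\{d(j_0),r_0\}$, where $r_0\ge8$. At every pixel $j\in\Omega$, $U$ is regular at scale $\ell=|j-z_0|$ with an absolute constant. If $r_0$ is large enough, Lemma~\ref{lem:cons} and \eqref{outerprop} give
\[
\D U(j)\ge\big(\tfrac14r^{1/2}-C\big)\ell^{-5/2}\ge\kappa(j)e^{U(j)} .
\]
Thus $w'=e^{-U}$ satisfies $w'-T_Ew'\ge w'-Tw'\ge\kappa$ on the set $D$ of all pixels in $\Omega$. Because $\partial D=\emptyset$, Lemma~\ref{lem:comp} gives $\bar w\le w'$ on $D$. In particular, $\bar w_{j_0}\le Cr^2\le Cr_0^2\,d(j_0)^2$.
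\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By Lemmas~\ref{lem:pde} and~\ref{lem:two}, there is a constant $M\ge2$ such that $|u+2\log d|\le M$ in $\Omega$ and
\begin{equation}\label{rough}
|\log\bar v_j-u(j)|\le M\qquad\text{whenever }d(j)\ge1 .
\end{equation}
It remains to show that this bounded error decays away from the boundary. For $0<\beta\le1/M$ and $d_0\ge16$, to be chosen in this order, let
\[
\chi=2Md_0^\beta e^{\beta u/2},\qquad\text{so that}\qquad M(d_0/d)^\beta\le\chi\le4M(d_0/d)^\beta .
\]
We have $\Delta\chi=\big(\frac\beta2\kappa e^u+\frac{\beta^2}4|\nabla u|^2\big)\chi$, and $|\nabla u|^2\le C\kappa e^u$ by Lemma~\ref{lem:pde}. Fix $\beta$ so small that
\[
0\le\Delta\chi\le\theta\kappa e^u\chi,\qquad\theta=1/(2+8M).
\]
Where $d>d_0$ we have $\chi\le4M$, and hence $e^\chi-1\ge1-e^{-\chi}\ge\chi/(1+\chi)\ge2\theta\chi$. Therefore, in that set,
\begin{equation}\label{margin}
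\Delta(u+\chi)-\kappa e^{u+\chi}\le-\theta\kappa e^u\chi,\qquad
\Delta(u-\chi)-\kappa e^{u-\chi}\ge\theta\kappa e^u\chi .
\end{equation}
Since $\beta\le1/2$, the margin satisfies
\[
\theta\kappa e^u\chi\ge c\,d^{-2}(d_0/d)^\beta\ge c\,d_0^{1/2}d^{-5/2}.
\]

Let $D$ be the set of pixels of $\Omega$ with $d(j)>d_0$. By Lemma~\ref{lem:pde} and the bound on $\chi$, the functions $u\pm\chi$ are regular at scale $d(j)$ at each $j\in D$, with a constant that does not depend on $d_0$. By Lemma~\ref{lem:cons}, replacing $\Delta$ by $\D$ in \eqref{margin} costs at most $Cd(j)^{-5/2}$. Fix $d_0$ so large that the margin exceeds this cost. Then, by \eqref{D}, the vectors $w^\pm=e^{-(u\pm\chi)}$ satisfy
\[
w^+-T_Ew^+\le\kappa\le w^--T_Ew^-\quad\text{on }D.
\]
On $\partial D$ we have $1\le d\le d_0$, so $\chi\ge M$, and \eqref{rough} gives $w^+\le\bar w\le w^-$. Lemma~\ref{lem:comp} extends these inequalities to $D$. Thus $|\log\bar v-u|\le\chi\le4M(d_0/d)^\beta$ on $D$. For $1\le d(j)\le d_0$, \eqref{main} follows from \eqref{rough}. \qed

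\subsection{Discussion}
Suppose that $\kappa$ is constant and $\varepsilon=0$. For noise-free data, Theorems~\ref{thm:flux} and~\ref{thm:main} give
\begin{equation}\label{poincare}
\lim_{\eta\to\infty}\sqrt{h_jv_j/2}=\rho_\Omega(j)\,\big(1+O(d(j)^{-\beta})\big).
\end{equation}
The normalized standard deviation thus depends only on the shape of the region, and not on the contrast across its boundary. To leading order it transforms by the factor $|f'|$ under a conformal map $f$ between two stretched regions.

Near a smooth boundary $\rho_\Omega\sim1/d$. Consider, in the original coordinates, a pixel at distance $t$ from an edge with unit normal $\vartheta$, where $1\ll t\ll N$. Then \eqref{poincare} becomes $\bar h_j\bar v_j\sim2\vartheta^T\Sigma\vartheta/t^2$. For prior O this equals $3/(8t^2)$ beside a horizontal or vertical edge, and $1/(4t^2)$ or $1/(2t^2)$ beside the two kinds of diagonal edge. Although this prior is modeled on isotropic total variation, its learned weights differ by a factor of two between the diagonals.

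\section{The Effect of Poisson Noise}\label{sec:noise}
For noise-free data, $\sum_jh_jv_j\to|E|$ by Lemma~\ref{lem:vbar} and Theorem~\ref{thm:flux}. For a fixed piecewise constant object with Lipschitz boundaries, this number is $O(N)$. The next theorem shows that Poisson noise raises it to order $N^2$. In particular, the condition $o(\sqrt\eta)$ in Theorem~\ref{thm:flux}(c) cannot be relaxed to $O(\sqrt\eta)$.

\begin{theorem}[Noise Floor]\label{thm:floor}
Let $K\ge1$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$. Assume that $x^*$ is positive on some square of pixels with side at least $N/K$, and that
\begin{equation}\label{spec}
\bar h_j\ge1\ \text{ for all }j,\qquad\lambda_r\le K\sqrt{p/r}\ \text{ for all }r .
\end{equation}
There are $c_0>0$ and $N_0$, depending only on $K$, such that the following holds for Poisson data and $N\ge N_0$. With probability at least $1-e^{-c_0p}-o(1)$ as $\eta\to\infty$, every stationary point satisfies
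\[
\sum_jh_jv_j\ge c_0p\qquad\text{and}\qquad\eta\|m-x^*\|^2\ge c_0p .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:floor}. The idea is that Proposition~\ref{prop:kkt}(b) writes the backprojected residual as the divergence of a field with bounded energy per pixel. In the plane, the noise cannot be written in this way, so the mean has to fit part of it.
\end{proof}

\noindent Remark 1: since $h_jv_j<1$, at least $c_0p/2$ pixels have $v_j\ge c_0/(2h_j)$.

\noindent Remark 2: the eigenvalue bound in \eqref{spec} is that of the Radon transform (Appendix~\ref{app:scanner}). It also holds whenever $\|H\|$ is bounded.

\noindent Remark 3: unconstrained maximum likelihood has asymptotic squared error $\eta^{-1}\tr H^{-1}$. When $\tr H^{-1}=O(p)$, VARD can improve on this only by a bounded factor, even for an object with just two regions.

\section{Different Perspectives and Connections to Prior Art}\label{sec:conn}

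\subsection{Matrix Scaling and Electrostatics}
The matrix with entries $A_{kj}\bar v_j/(A\bar v)_k$, $k\notin E$, has unit row sums and column sums $1-\bar h_j\bar v_j$. Thus \eqref{lattice} is an unbalanced matrix scaling problem. Berman \cite{Berman} obtained Monge--Amp\`ere equations as continuum limits of Sinkhorn scaling. Here the kernel has a range of one pixel, and the singular boundary condition arises from the deleted rows.

Equation \eqref{liouville} is also the Poisson--Boltzmann equation for counterions between highly charged walls \cite{Andelman}. In this reading, each edge carries a unit charge and $\bar h_j\bar v_j$ is the ion density. The identity in Lemma~\ref{lem:vbar} expresses neutrality. Its version at finite flux, Proposition~\ref{prop:kkt}(a), is the analogue of MacKay's count of well-determined parameters \cite{MacKay}.

\subsection{Monotone Schemes and Discrete Conformal Geometry}
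The proof of Theorem~\ref{thm:main} follows the principle that monotone and consistent schemes converge \cite{BS}. The upper bound on $\bar v$ in Lemma~\ref{lem:two} is a lattice counterpart of the Ahlfors--Schwarz lemma \cite{Ahlfors}. Other discrete structures, such as circle packings \cite{RS}, are known to converge to conformal objects. Their definitions are geometric from the outset, whereas \eqref{lattice} comes from minimizing a variational free energy.

\section{Model Limitations}\label{sec:lim}
We have used periodic boundary conditions, which lead to an improper prior of the kind admitted in \cite[Sec.~6]{K}. The experiments in \cite{K} use Dirichlet conditions. In that case $A$ is not doubly stochastic, and Sec.~\ref{sec:opt} does not apply as it stands. We also assumed two dimensions and full column rank, and the latter excludes strongly undersampled scans.

The flux tends to infinity at fixed $N$, and we give no estimate of how large it must be. The exponent $\beta$ and the constant $c_0$ are not optimized. For Poisson data we prove lower bounds but do not identify the variance image. In particular, \eqref{poincare} should not be read as a prediction for the noisy experiments in \cite{K}. We report no numerical experiments.

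\section{Conclusions}\label{sec:conc}
We have identified the variance image of VARD at high flux. For noise-free data it is, in each flat region, the complete conformal metric with curvature equal to minus the Fisher information. The weight of the smoothing penalty therefore grows as the square of the distance to the nearest edge, and no difference is pruned. Poisson noise stops this growth on a fixed fraction of the image and forces a squared error of order at least $p/\eta$. These statements hold at all stationary points, so they do not depend on the initialization or on the algorithm used to find one. Describing the random variance image under Poisson noise remains open.

\appendix

\section{Proof of Lemma~\ref{lem:pde}}\label{app:pde}
\emph{Bounds.} Let $u$ solve \eqref{liouville}. Since $\kappa\ge1$, the function $\log(8/g^2)$ from \eqref{inner} is a supersolution that blows up on its circle. The maximum principle, with $R\uparrow d(z_0)$, gives $u\le\log(8/d^2)$. By \eqref{outerprop}, each $U$ is a bounded subsolution, so $u\ge U$. Taking $r=d(z_1)$ gives $u\ge-2\log d-C$.

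The rescaled function $\tilde u(z')=u(z+d(z)z')+2\log d(z)$ is therefore bounded by $C$ on $B(0,1/2)$. It solves $\Delta\tilde u=\tilde\kappa e^{\tilde u}$, where $\tilde\kappa$ is bounded in $C^{0,1/2}$ by (H3) and $d\le3N$. The interior gradient estimate, followed by the interior Schauder estimate \cite[Theorems~3.9 and~4.6]{GT}, bounds $\tilde u$ in $C^{2,1/2}(B(0,1/4))$.

\emph{Existence.} Exhaust $\Omega$ by smooth open sets $\Omega_l$ with compact closure in $\Omega$. On $\Omega_l$, solve the Dirichlet problem with a constant boundary value, and let this value tend to infinity. The solutions increase, and they are locally bounded by the interior barrier. Their limit $u_l$ solves \eqref{liouville} on $\Omega_l$. As above, $U\le u_l\le\log(8/\dist(\cdot,\partial\Omega_l)^2)$ for every exterior barrier $U$ of $\Omega$. By the interior estimates, a subsequence converges locally in $C^2$ to a solution $u$ in $\Omega$ with $u\ge-2\log d-C$.

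\emph{Uniqueness.} Let $u_1,u_2$ be two solutions and let $\delta>0$. Since $u_1-u_2$ is bounded, $u_1-(1+\delta)u_2$ tends to $-\infty$ at the boundary. At its maximum, $e^{u_1}\le(1+\delta)e^{u_2}$. Hence $u_1-(1+\delta)u_2\le\delta-\delta\min u_2$ throughout $\Omega$. Letting $\delta\to0$ gives $u_1\le u_2$, and symmetry gives equality. \qed

\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}
Put $\nu=y-\eta\bar y$ and
\[
\xi=-\eta^{-1/2}\Phi^T\nu,\qquad a=\sqrt\eta\,(m-x^*),\qquad\tilde\zeta=\zeta/\sqrt\eta .
\]
By the central limit theorem, $\xi$ converges in distribution to $\mathcal N(0,H)$. We work on the event $\|\nu\|\le\eta^{3/5}$, whose probability tends to one. Theorem~\ref{thm:flux}(b) allows any choice of data and stationary points, so its limits are uniform on this event. The constants $\tau,\delta,\sigma,\epsilon$ below are chosen in this order and depend only on $K$.

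\emph{Step 1: reduction.} It suffices to prove that
\begin{equation}\label{goal}
\sum_k\min\{1,|(\Psi a)_k|^2\}>\epsilon p .
\end{equation}
The error bound then follows from $\|\Psi\|^2\le3$. For $k\in E$ we have $q_k\to1$. For $k\notin E$ we have $q_k=|(\Psi a)_k|^2/(|(\Psi a)_k|^2+\eta(Av)_k)$, and $\eta v<\eta/h\le2$ for large $\eta$. In both cases $q_k\ge\frac13\min\{1,|(\Psi a)_k|^2\}$. The variance bound then follows from Proposition~\ref{prop:kkt}(a).

\emph{Step 2: linearization.} By \eqref{spec}, $\tr H\le2Kp$. Proposition~\ref{prop:kkt}(b) therefore gives $\|\tilde\zeta\|^2\le3Kp$ for large $\eta$. Since $m\to x^*$ and $s=O(1/\eta)$,
\[
\eta^{-1/2}\Phi^T(y-\mu)=Ha-\xi+O\big(\eta^{-1/2}(1+\|a\|^2)\big).
\]
Insert this in \eqref{vi} and use $\|a\|=o(\sqrt\eta)$ and $H\succ0$. We obtain $\|a\|=O(1+\|\xi\|)=O(\eta^{1/10})$, so the remainder is $o(1)$. Let $G$ be the square on which $x^*>0$. For large $\eta$, \eqref{kktm} is an equality on $G$, and so
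\begin{equation}\label{lin}
\xi=Ha+\Psi^T\tilde\zeta+o(1)\quad\text{on }G .
\end{equation}

\emph{Step 3: a test matrix.} Let $Q$ be the transition matrix of the walk on the pixel torus that stays in place with probability $1/2$ and moves to each of its four neighbors with probability $1/8$. Then $0\preceq Q\preceq I$, and $\Psi^T\Psi\preceq3(I-Q)$ for both priors. Let $P$ be the coordinate projection onto the pixels whose graph distance from the complement of $G$ exceeds $\tau$. Form $B$ by stacking the matrices $PQ^t$, $0\le t<\tau$. Then $B\xi$ depends only on the values of $\xi$ on $G$.

We have $B^TB\preceq W:=\sum_{t<\tau}Q^{2t}$ and $W(I-Q)\preceq I$. Hence
\[
\|B\|^2\le\tau,\qquad\|B\Psi^T\|^2\le\|W^{1/2}\Psi^T\Psi W^{1/2}\|\le3 ,
\]
and \eqref{lin} implies
\begin{equation}\label{close}
\|B\xi-BHa\|\le3\sqrt{Kp}+o(1).
\end{equation}
The matrices $B$ and $H$ have nonnegative entries, and $H_{jj}\ge1$. Thus
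\[
\tr(BHB^T)\ge\tr(BB^T)=\operatorname{rank}(P)\sum_{t<\tau}(Q^{2t})_{00}.
\]
Return probabilities on the torus are at least those on $\mathbb Z^2$, whose sum diverges. Also $\operatorname{rank}(P)\ge p/(2K^2)$ for large $N$. We can therefore fix $\tau$ so that, for large $N$,
\begin{equation}\label{trace}
\tr(BHB^T)\ge30Kp .
\end{equation}

\emph{Step 4: approximation by subspaces.} Let $\delta=(6\tau)^{-2}$. Split $H=H_1+H_2$, where $H_1$ is the spectral part belonging to the $\lfloor\delta p\rfloor$ largest eigenvalues. By \eqref{spec},
\[
\tr H_1\le2K\sqrt\delta\,p,\qquad\|H_2\|\le K/\sqrt\delta .
\]
For both priors, the Fourier symbol of $\Psi^T\Psi$ vanishes only at frequency zero. Hence there is $\sigma>0$ such that, for large $N$, the span $Z$ of the eigenvectors of $\Psi^T\Psi$ with eigenvalue below $\sigma^2$ has dimension at most $\delta p$. Inverting $\Psi$ on $Z^\perp$ gives a matrix $R$ with $\|R\|\le1/\sigma$ and $a-R\Psi a\in Z$ for all $a$.

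Let $\epsilon\le\delta$, and suppose that \eqref{goal} fails. Then $\Psi a$ lies within distance $\sqrt{\epsilon p}$ of the space $Y_S$ of vectors supported on some set $S$ of $\lfloor\epsilon p\rfloor$ stencils. The space
\[
V_S=B\big(\operatorname{range}H_1+H_2Z+H_2RY_S\big)
\]
depends only on $S$ and has dimension at most $4\delta p$. By \eqref{close}, for small $\epsilon$ and large $\eta$,
\begin{equation}\label{bad}
\dist(B\xi,V_S)\le3\sqrt{Kp}+\frac{K\sqrt{\tau\epsilon p}}{\sigma\sqrt\delta}+o(1)\le4\sqrt{Kp}.
\end{equation}

\emph{Step 5: probability.} First let $\xi=H^{1/2}\omega$, with $\omega$ standard Gaussian. For fixed $S$, the function
\[
f(\omega)=\dist(B\xi,V_S)=\dist(BH_2^{1/2}\omega,V_S)
\]
is Lipschitz with constant $L$, where $L^2=\tau K/\sqrt\delta$. By \eqref{trace},
\[
\E f^2\ge\tr(BHB^T)-\tau\tr H_1-L^2\dim V_S\ge(30-6\tau\sqrt\delta)Kp=29Kp .
\]
The Gaussian Poincar\'e and concentration inequalities \cite[Theorems~3.20 and~5.6]{BLM} state that $\operatorname{Var}f\le L^2$ and $\Pr(f\le\E f-t)\le e^{-t^2/(2L^2)}$. For large $N$ we get $\E f\ge5\sqrt{Kp}$, and then $\Pr(f\le4\sqrt{Kp})\le e^{-Kp/(2L^2)}$.

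There are at most $(e/\epsilon)^{\epsilon p}$ sets $S$. For small $\epsilon$, the set
\[
\big\{\xi:\min_S\dist(B\xi,V_S)\le4\sqrt{Kp}\big\}
\]
therefore has probability at most $e^{-Kp/(4L^2)}$ under $\mathcal N(0,H)$. This set is closed and does not depend on $\eta$. Its probability for Poisson data is thus at most $e^{-Kp/(4L^2)}+o(1)$. Outside it, \eqref{bad} is impossible, so \eqref{goal} holds at every stationary point. \qed

\section{Details for a Parallel-Beam Scanner}\label{app:scanner}
Let $f\ge0$ be supported in the unit square and constant on each of finitely many Lipschitz domains that partition it. Let $f_N$ be its pixelization by point sampling, $1_j$ the indicator of pixel $j$, and $\mathcal R$ the Radon transform. Take $\phi_{ij}$ to be intersection lengths, take all $b_i$ equal, and place the rays on a uniform grid of directions $\vartheta$ and offsets $t$. As this grid is refined at fixed $N$, and with $b$ suitably normalized, $H$ converges to the positive definite matrix
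\[
H_{jl}=C_0N^3\iint(\mathcal R1_j)(\mathcal R1_l)\,e^{-\mathcal Rf_N}\,dt\,d\vartheta .
\]
It suffices to check (H3) and \eqref{spec} for this limit. The weight $\omega(\vartheta)=N^3\int(\mathcal R1_j)^2dt$ does not depend on $j$ or $N$, and it lies between positive constants. Since $\mathcal Rf_N$ is uniformly bounded, a large $C_0$ gives $2\le H_{jj}\le C$. Put
\[
\kappa(z)=C_0\int\omega(\vartheta)\,e^{-\mathcal Rf(\vartheta,z\cdot\vartheta)}\,d\vartheta .
\]
If $g$ is bounded and supported on a set of area $a$, polar coordinates give
\[
\int|\mathcal Rg(\vartheta,z\cdot\vartheta)|\,d\vartheta\le C\int\frac{|g(z')|}{|z'-z|}\,dz'\le C\|g\|_\infty\sqrt a .
\]
Applied to the difference between $f$ and a translate of $f$, this shows that $\kappa$ is H\"older continuous with exponent $1/2$. Next, write $H_{jj}$ as the average over $z$ in pixel $j$ of $C_0\int N(\mathcal R1_j)\,e^{-\mathcal Rf_N}\,d\vartheta$, with the integrand evaluated at $(\vartheta,z\cdot\vartheta)$. Here $N\mathcal R1_j\le\sqrt2$. The function $f_N$ differs from any translate of $f$ by $O(1/N)$ on an area $O(1/N)$. The same estimate therefore gives $H_{jj}=\kappa(z_j)+O(N^{-1/2})$ at the pixel center $z_j$. After magnification by $N\Sigma^{-1/2}$, this is (H3).

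Finally, the functions $N1_j$ are orthonormal and $e^{-\mathcal Rf_N}\le1$. So $H$ is dominated by $C_0N$ times a compression of $\mathcal R^*\mathcal R$. On a disc, the $r$th eigenvalue of this operator is $O(r^{-1/2})$, by the singular value decomposition of $\mathcal R$ \cite[Sec.~IV.3]{Natterer}. Hence $\lambda_r\le CN/\sqrt r$, which gives \eqref{spec}.

\begin{thebibliography}{99}\small
\bibitem{K} Y. Kaganovsky, S. Han, S. Degirmenci, D. G. Politte, D. J. Brady, J. A. O'Sullivan, and L. Carin, \emph{Alternating minimization algorithm with automatic relevance determination for transmission tomography under Poisson noise}, SIAM J. Imaging Sci., 8(3), 2015, pp. 2087--2132; arXiv:1412.8464.
\bibitem{Tipping} M. E. Tipping, \emph{Sparse Bayesian learning and the relevance vector machine}, J. Mach. Learn. Res., 1, 2001, pp. 211--244.
\bibitem{FT} A. C. Faul and M. E. Tipping, \emph{Analysis of sparse Bayesian learning}, Proc. Neural Information Processing Systems, 14, 2002.
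\bibitem{WN} D. Wipf and S. Nagarajan, \emph{A new view of automatic relevance determination}, Proc. Neural Information Processing Systems, 20, 2008.
\bibitem{WZ} D. Wipf and H. Zhang, \emph{Revisiting Bayesian blind deconvolution}, J. Mach. Learn. Res., 15, 2014.
\bibitem{XS} F. Xiao and D. T. M. Slock, \emph{Large-system analysis of sparse Bayesian learning}, arXiv:2609.06560, 2026.
\bibitem{BMK} S. D. Babacan, R. Molina, and A. K. Katsaggelos, \emph{Parameter estimation in TV image restoration using variational distribution approximation}, IEEE Trans. Image Proc., 17(3), 2008, pp. 326--339.
\bibitem{GGS} J. Glaubitz, A. Gelb, and G. Song, \emph{Generalized sparse Bayesian learning and application to image reconstruction}, SIAM/ASA J. Uncertain. Quantif., 11(1), 2023, pp. 262--284.
\bibitem{Lu} J. Lu, D. G. Politte, and J. A. O'Sullivan, \emph{Laplacian prior variational automatic relevance determination for transmission tomography}, arXiv:1710.09522, 2017.
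\bibitem{Kats} A. Katsevich, \emph{Discrete to continuum limits in Bayesian inverse problems}, arXiv:2607.27408, 2026.
\bibitem{Bieb} L. Bieberbach, \emph{$\Delta u=e^u$ und die automorphen Funktionen}, Math. Ann., 77, 1916, pp. 173--212.
\bibitem{Keller} J. B. Keller, \emph{On solutions of $\Delta u=f(u)$}, Comm. Pure Appl. Math., 10, 1957, pp. 503--510.
\bibitem{Oss} R. Osserman, \emph{On the inequality $\Delta u\ge f(u)$}, Pacific J. Math., 7, 1957, pp. 1641--1647.
\bibitem{LM} A. C. Lazer and P. J. McKenna, \emph{On a problem of Bieberbach and Rademacher}, Nonlinear Anal., 21, 1993, pp. 327--335.
\bibitem{Morozov} V. A. Morozov, \emph{On the solution of functional equations by the method of regularization}, Soviet Math. Dokl., 7, 1966, pp. 414--417.
\bibitem{Yates} R. D. Yates, \emph{A framework for uplink power control in cellular radio systems}, IEEE J. Sel. Areas Commun., 13(7), 1995, pp. 1341--1347.
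\bibitem{Berman} R. J. Berman, \emph{The Sinkhorn algorithm, parabolic optimal transport and geometric Monge--Amp\`ere equations}, Numer. Math., 145, 2020, pp. 771--836.
\bibitem{Andelman} D. Andelman, \emph{Electrostatic properties of membranes: the Poisson--Boltzmann theory}, Handbook of Biological Physics, Vol.~1, Elsevier, 1995.
\bibitem{MacKay} D. J. C. MacKay, \emph{Bayesian interpolation}, Neural Computation, 4(3), 1992, pp. 415--447.
\bibitem{BS} G. Barles and P. E. Souganidis, \emph{Convergence of approximation schemes for fully nonlinear second order equations}, Asymptotic Anal., 4, 1991, pp. 271--283.
\bibitem{Ahlfors} L. V. Ahlfors, \emph{An extension of Schwarz's lemma}, Trans. Amer. Math. Soc., 43, 1938, pp. 359--364.
\bibitem{RS} B. Rodin and D. Sullivan, \emph{The convergence of circle packings to the Riemann mapping}, J. Differential Geom., 26, 1987, pp. 349--360.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
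\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{Natterer} F. Natterer, \emph{The Mathematics of Computerized Tomography}, John Wiley \& Sons, 1986.
\end{thebibliography}
\end{document}
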